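\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\tO}{\widetilde O}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\SPk}{\mathrm{SP}_k}
\newcommand{\SPl}{\mathrm{SP}_\lambda}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Asymptotic Optimality\\ for Structure Adaptive Bandit Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the saddle point algorithms of Degenne, Shao and Koolen (2020) for structured stochastic bandits. We give a short, self-contained proof of their main theorem: the expected regret, divided by $\ln T$, is asymptotically at most the instance-dependent rate of the Graves--Lai programme.

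The proof compares the online learner with one fixed feasible point of that programme. It needs neither a minimax theorem nor a perturbation analysis, and it shows that the regularity assumption on the structure can be dropped. The only probabilistic input is a moment bound for a single arm. The rest is a deterministic count.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, an algorithm repeatedly selects one of several unknown reward distributions and is judged by its regret against the best of them. When the means are known to obey a constraint such as linearity, unimodality or sparsity, samples from one arm are informative about the others. The price of the necessary exploration is then described by an optimisation problem due to \citet{GL97}, which extends the bound of \citet{LR85}.

\citet{DSK20}, henceforth DSK, proposed two algorithms, $\SPk$ and $\SPl$, which reach the value of this problem without ever solving it. Both let an online learner play against a best-responding opponent. Their analysis is long. The best arm has gap zero, so the game is played with perturbed gaps, and the proof follows the value of a game that changes over time while correcting for estimation errors at each step. We show that the value of this game need never be considered.

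\subsection{Structured stochastic bandits}

We work in the setting of DSK. The $K\ge2$ reward distributions belong to a one-parameter canonical exponential family of $\sigma^2$-sub-Gaussian laws, indexed by their mean in an open interval $\Theta$. The Kullback--Leibler divergence $d(x,y)$ is smooth on $\Theta^2$. It extends to empirical means $x\notin\Theta$ through the usual formula $d(x,y)=\sup_h\{hx-\ln\E_y e^{hX}\}$. With $\theta(y)$ the natural parameter, we have for $y,z\in\Theta$
\begin{align}
d(x,y)&\ge (x-y)^2/(2\sigma^2),\label{eq:subg}\\
d(x,z)&=d(x,y)+d(y,z)+(x-y)(\theta(y)-\theta(z)).\label{eq:three}
\end{align}
The first follows by inserting the sub-Gaussian bound in the supremum. The second holds because $d(x,z)-d(x,y)$ is affine in $x$ with slope $\theta(y)-\theta(z)$.

The mean vector $\mu$ lies in a known set $\M\subseteq J^K$, where $J\subset\Theta$ is a compact interval. Every element of $\M$ has a unique best arm. We write $*$ for the best arm of $\mu$, $\Delta^k=\mu^*-\mu^k$ for the gaps, and $\neg j$ for the closure of the set of elements of $\M$ whose best arm is not $j$. Nothing else is assumed about $\M$.

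Rounds are numbered $t=0,1,\dots$, and $k_t$ is the arm pulled in round $t$. The count $N_t^k$ and the empirical mean $\hat\mu_t^k$ refer to the $t$ rounds before round $t$. The regret is $R_T=\sum_{t<T}\Delta^{k_t}$.

\subsection{Contributions}

We reprove Theorem~3 of DSK for both of their algorithms, with their thresholds and confidence intervals. There are three simplifications.
\begin{itemize}[nosep]
\item A fixed feasible allocation replaces the perturbed game. This removes the minimax identities, the perturbation theorem, and the regularity assumption together with its verification for each structure.
\item One integrable random variable controls all confidence intervals. Exploration is analysed on each sample path, by a single inequality that serves for right and wrong guesses of the best arm alike. Expectations are taken only at the end.
\item The auxiliary results become elementary. We need no multi-arm deviation inequality, and a four-line tracking bound replaces the sharp one.
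\end{itemize}

\subsection{Related work on structure adaptive methods}

The closest work is DSK, whose proof is the only one of this theorem that we know. The chain of inequalities in our Lemma~\ref{lem:upper}, from the learner's gain to the exploration test, is a condensed form of theirs and goes back to \citet{DKM19}. They also observed that a wrong guess of the best arm forces a wide confidence interval.

Other asymptotically optimal algorithms have been analysed under different assumptions. \citet{CMP17} and \citet{DM22} use forced exploration and solve an estimated programme. \citet{TPRL20} and \citet{KLVS21} give incremental methods for linear models. Bounded allocations are used to approach the optimal rate by \citet{TPRL20} and \citet{DM22}, and \citet{KLVS21} bound an information ratio using an allocation taken from the lower bound. Our comparison with a feasible point is in the same spirit. It is an instance of weak duality, familiar from multiplicative weights methods for linear programmes \citep{AHK12}.

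We borrow the peeling argument from \citet{GC11} and the tracking bound from \citet{GK16}, and we include both proofs. The device of bounding all deviations by one integrable random variable comes from best arm identification \citep{QKR17}.

\section{Algorithm and Results}

\subsection{Asymptotic Regret Rate}

Call $x\in[0,\infty)^K$ \emph{feasible} if $\sum_k x^k d(\mu^k,\lambda^k)\ge1$ for all $\lambda\in\neg*$. The rate to be matched is
\[
V^\M(\mu)=\inf\Big\{\sum_k x^k\Delta^k \;:\; x\text{ feasible}\Big\}.
\]
It is finite, since large constant vectors are feasible by \eqref{eq:subg}.

One sometimes allows $x^*=\infty$, so that only alternatives with $\lambda^*=\mu^*$ constrain the other coordinates. This gives the same value. Indeed, for such a point and any $\rho>1$, the relatively open sets $\{\lambda\in\neg*: y\,d(\mu^*,\lambda^*)+\rho\sum_{k\ne*}x^kd(\mu^k,\lambda^k)>1\}$ increase with $y$ and cover the compact set $\neg*$. Hence one finite $y$ suffices.

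\subsection{Noise-Free Case}

We first explain the idea informally, with $\mu$ known and the gaps perturbed to $\max\{\varepsilon,\Delta^k\}$. In round $t$ the algorithm spends a perturbed regret $c_t$ and faces an alternative $\lambda_t\in\neg*$. It credits arm $k$ with the gain $c_t\,d(\mu^k,\lambda_t^k)/\max\{\varepsilon,\Delta^k\}$. The learner's own total gain is at most the information collected, and exploration stops when that reaches $\ln T$. If the learner has regret $B$, then every arm $k$ satisfies
\[
\sum_t c_t\,\frac{d(\mu^k,\lambda_t^k)}{\max\{\varepsilon,\Delta^k\}}\le \ln T+B .
\]
Take a feasible $x$, multiply by $x^k(\Delta^k+\varepsilon)$, and sum over $k$. Feasibility gives
\[
\sum_t c_t\le(\ln T+B)\sum_kx^k(\Delta^k+\varepsilon).
\]
Since $x$ is fixed before $\varepsilon$ tends to zero, the perturbation costs nothing in the limit.

\subsection{The Saddle Point Algorithms}

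The algorithms use a threshold $f$, a confidence level $g$ and a positive sequence $\varepsilon$ satisfying
\begin{gather*}
f(t)=\ln t+(3K+1)\ln\ln t+O(1),\qquad g_t(n)=(1+\eta)\ln(\kappa n\ln^2t),\\
\varepsilon(n)\to0,\qquad 1/\varepsilon(n)=O(n^\alpha),
\end{gather*}
for constants $\eta,\kappa,\alpha>0$. The choices in Appendix~C of DSK have this form. There
\[
f(t)=2K\,\overline W\Big(\tfrac1{2K}\ln(et\ln t)+\tfrac12\ln(8eK\ln t)\Big)
\quad\text{with}\quad \overline W(z)=z+\ln z+O(1),
\]
$\kappa=2K^2/\ln(1+\eta)$, and $\varepsilon(n)$ is of order $n^{-1/a}$ for a sufficiently large $a$.

Each arm $j$ has its own copy $\mathcal A_j$ of an online learner. After every arm has been pulled once, round $t$ proceeds as follows, with ties broken arbitrarily.
\begin{enumerate}
\item If some arm $i$ has $\min_{\lambda\in\neg i}\sum_kN_t^kd(\hat\mu_t^k,\lambda^k)>f(t)$, pull it. The round \emph{exploits}.
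\item Otherwise the round \emph{explores}, with \emph{leader} $j=j_t\in\argmax_k\hat\mu_t^k$. Let $n_t$ be the number of earlier exploration rounds with the same leader. If $n_t$ is even, pull $j$.
\item If $n_t$ is odd, the round is a \emph{game round}. Let $I_t^k$ be the smallest closed interval containing $\hat\mu_t^k$ and all $\xi\in\Theta$ with $N_t^kd(\hat\mu_t^k,\xi)\le g_t(n_t)$, and let $\overline\mu_t^k$ be its right end. Put $\varepsilon_t=\varepsilon(n_t)$ and $\tD_t^k=\max\{\varepsilon_t,\overline\mu_t^j-\overline\mu_t^k\}$. The players choose distributions $w_t$ on the arms and $q_t$ on $\neg j$, which determine
\begin{gather}
c_t=\sum_kw_t^k\tD_t^k,\qquad \ell_t(\lambda)=\sum_kw_t^kd(\hat\mu_t^k,\lambda^k),\notag\\
U_t^k=\sup_{\xi\in I_t^k}\frac{\E_{\lambda\sim q_t}d(\xi,\lambda^k)}{\max\{\varepsilon_t,\mathbf 1\{k\ne j\}(\overline\mu_t^j-\xi)\}}.\label{eq:ucb}
\end{gather}
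\begin{description}[nosep]
\item[$\SPk$ ($k$-learner).] $\mathcal A_j$ outputs a distribution $\tilde w_t$ on the arms, and $w_t^k\propto\tilde w_t^k/\tD_t^k$. Then $q_t$ is the point mass at a minimiser of $\ell_t$ over $\neg j$. Feed the gains $(c_tU_t^k)_k$ to $\mathcal A_j$, and pull $k_t\in\argmin_k(N_t^k-\sum_{s\le t}w_s^k)$.
\item[$\SPl$ ($\lambda$-learner).] $\mathcal A_j$ outputs $q_t$. Pull $k_t\in\argmax_kU_t^k$, let $w_t$ be the point mass at $k_t$, and feed the loss $\ell_t$ to $\mathcal A_j$.
\end{description}
\end{enumerate}
Outside game rounds, $w_t$ denotes the point mass at $k_t$. The regret of $\mathcal A_j$ is measured over its own rounds, against the best fixed arm in $\SPk$ and against the best fixed $\lambda\in\neg j$ in $\SPl$.

\subsection{Main Result}\label{sec:main}

An online regret bound depends on the range of the gains or losses, which the statement of DSK leaves implicit. We cover both usual conventions.

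\begin{definition}\label{def:learner}
The learner has a \emph{regret bound of order $\sqrt n$} if there are constants $C,p$ such that one of the following holds for all runs, all copies and all $n$.
\begin{enumerate}[label=(\alph*),nosep]
\item The first $n$ gains or losses lie in a range $[0,b]$ on which the learner guarantees regret at most $C\sqrt n$ against every sequence of length $n$.
\item The regret after $n$ steps is at most $C(1+b)\sqrt n$, where $b$ is the largest gain or loss received. For $\SPk$ we also require the numerator in \eqref{eq:ucb} to be at most $C(1+|\xi|)^p$.
\end{enumerate}
\end{definition}

Case (a) is a worst-case $O(\sqrt n)$ bound taken literally, and puts no further condition on the rewards. Case (b) lets the bound grow with the range, as it does for AdaHedge \citep{dR14}. Its condition on the numerator is weaker than what DSK use, since their proof treats all divergences as bounded by a constant. The condition holds for Gaussian and Bernoulli rewards, and for any other family it can be enforced by clipping (Appendix~\ref{app:summary}).

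\begin{theorem}\label{thm:main}
Let $\alpha<1/4$, and run $\SPk$ or $\SPl$ with any learner that has a regret bound of order $\sqrt n$. There is $\gamma<1$ such that, for all $\mu\in\M$ and all $v>V^\M(\mu)$,
\[
\E_\mu[R_T]\le v\ln T+O\big((\ln T)^\gamma\big).
\]
In particular, $\displaystyle\limsup_{T\to\infty}\frac{\E_\mu[R_T]}{\ln T}\le V^\M(\mu)$.
\end{theorem}

The last inequality is the conclusion of Theorem~3 of DSK, where the upper limit is written as a limit. Their sufficiently large exponent $a$ may be any $a>4$. The complete proof is in Appendices~\ref{app:conc}--\ref{app:regret}.

\section{Open Questions}

The constant in our remainder depends on a feasible point whose cost is below $v$, and it may diverge as $v$ approaches $V^\M(\mu)$. The proof therefore does not identify the true second-order term of the regret. It also does not cover the faster schedule $\varepsilon(n)\propto1/n$, which DSK use in their experiments without a guarantee.

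\appendix

\section{Concentration Results}\label{app:conc}

Draw the rewards of each arm in advance, and let $\bar X_s^k$ be the mean of the first $s$ rewards of arm $k$. The variables $Y_t^k=\max_{1\le s\le t}s\,d(\bar X_s^k,\mu^k)$ are independent across arms, and $N_t^kd(\hat\mu_t^k,\mu^k)\le Y_t^k$.

\begin{lemma}\label{lem:conc}
\begin{enumerate}[label=(\roman*),nosep]
\item There is a random variable $H\ge1$ with $\E H<\infty$ such that $Y_t^k\le g_t(H)$ for all $k$ and all $t\ge2$.
\item The expected number of rounds $t<T$ that exploit a sub-optimal arm is $O(\ln\ln T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Doob's inequality for the exponential martingale gives the maximal Chernoff bound: for $s_0\ge1$ and $y>0$,
\[
\Prob\big(\exists s\ge s_0:\ d(\bar X_s^k,\mu^k)>y\big)\le2e^{-s_0y}.
\]
Let $t\ge2$ and $0<u<1/2$. Cover $[1,t]$ by at most $1+u^{-1}\ln t$ intervals of the form $[s_0,s_0/(1-u))$. A union bound gives $\Prob(Y_t^k>y)\le2(1+u^{-1}\ln t)e^{-(1-u)y}$. Integrating this tail,
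\begin{equation}\label{eq:moment}
\E e^{(1-2u)Y_t^k}\le1+2u^{-1}(1+u^{-1}\ln t)\le4u^{-2}\ln t .
\end{equation}

(i) Put $t_i=2^{2^i}$ and
\[
H=1+\sum_k\sum_{i\ge0}\frac{\exp\big(Y_{t_{i+1}}^k/(1+\eta)\big)}{\kappa\ln^2t_i}.
\]
By \eqref{eq:moment} with $1-2u=1/(1+\eta)$, the $i$th term has expectation $O(2^{-i})$, so $\E H<\infty$. For $t_i\le t\le t_{i+1}$ we have $Y_t^k\le Y_{t_{i+1}}^k\le g_{t_i}(H)\le g_t(H)$.

(ii) If round $t$ exploits $i\ne*$, then $\mu\in\neg i$, and hence $\sum_kY_t^k>f(t)$. For $t\ge8$ take $u=1/\ln t$. By Markov's inequality, independence and \eqref{eq:moment}, this event has probability at most
\[
(4\ln^3t)^K\,e^{-(1-2/\ln t)f(t)}=O\Big(\frac1{t\ln t}\Big).
\]
Summing over $t<T$ proves the claim.
\end{proof}

\section{Tracking}

\begin{lemma}\label{lem:track}
For all $t$ and $k$, $\big|N_t^k-\sum_{s<t}w_s^k\big|\le K-1$.
\end{lemma}

\begin{proof}
Call these differences $D_t^k$. They sum to zero, so it suffices to show $D_t^k\le1$, which we do by induction. They change only in game rounds of $\SPk$, and there only coordinate $k_t$ can increase. That coordinate minimises $D_t^k-w_t^k$, whose sum over $k$ is $-1$. Hence $D_{t+1}^{k_t}=D_t^{k_t}-w_t^{k_t}+1\le1$.
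\end{proof}

\section{Regret Bound Proof}\label{app:regret}

Fix $\mu$ and $v>V^\M(\mu)$. Choose a feasible $x$, and then $\delta>0$, such that
\[
\sum_kx^k(\Delta^k+\delta)\le v,\qquad 2\delta\le\min_{k\ne*}\Delta^k,\qquad[\mu^k-\delta,\mu^k+\delta]\subset\Theta\ \text{ for all }k.
\]
Fix $T\ge3$ and a sample path, and consider only rounds $t<T$. All errors will be measured in terms of
\[
m=H+\ln T+\text{(number of exploration rounds)}.
\]
The constants in $O(\cdot)$ depend neither on $T$ nor on the sample path, and $\tO(\cdot)$ also hides a fixed power of $\ln m$. Put $\beta=\frac12+\alpha$, so that $\alpha+\beta<1$.

\subsection{Estimates and Counts}

Both $g_t(n_t)$ and $g_t(H)$ are at most $g_T(m)=O(\ln m)$. Let $r_t^k=\sqrt{8\sigma^2g_T(m)/N_t^k}$. In every game round, Lemma~\ref{lem:conc}(i) with \eqref{eq:subg} and \eqref{eq:three} gives
\begin{align}
|\xi-\mu^k|&\le r_t^k&&\text{for all }\xi\in I_t^k,\label{eq:radius}\\
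|d(\hat\mu_t^k,y)-d(\mu^k,y)|&=\tO\big((N_t^k)^{-1/2}\big)&&\text{for all }y\in J.\label{eq:lip}
\end{align}
Moreover, if $n_t\ge H$ then $\mu^k\in I_t^k$ for all $k$.

Say that arm $k$ is \emph{settled} in round $t$ if $r_t^k\le\delta$. An unsettled arm has $N_t^k=O(\ln m)$. With $\G$ the set of game rounds, we have
\begin{equation}\label{eq:sums}
\sum_{t\in\G}\sum_k\frac{w_t^k}{\sqrt{N_t^k}}=O(\sqrt m),
\qquad
\sum_{t\in\G}\ \sum_{k\text{ unsettled}}w_t^k=O(\ln m).
\end{equation}
To see this, let $A_t^k=\sum_{s\in\G,\,s\le t}w_s^k\le m$. Lemma~\ref{lem:track} gives $A_t^k\le N_t^k+K\le(K+1)N_t^k$. Hence $w_t^k/\sqrt{N_t^k}\le2\sqrt{K+1}\,\big(\sqrt{A_t^k}-\sqrt{A_{t-1}^k}\big)$, and the first sum telescopes. For the second, use $A_t^k\le N_t^k+K$ in the last game round where $k$ is unsettled.

Call a game round \emph{good} if $n_t\ge H$, $\varepsilon_t\le\delta$, and both $j_t$ and $k_t$ are settled. Then
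\begin{equation}\label{eq:bad}
\text{all but $O(H+\ln m)$ game rounds are good.}
\end{equation}
Indeed, each arm is pulled $O(\ln m)$ times while unsettled. Since $N_t^{j_t}\ge n_t/2$ and $\varepsilon(n)\to0$, any other failure implies $n_t=O(H+\ln m)$, and each value of $n_t$ occurs at most once per leader.

We write $\G_j$ for the set of game rounds with leader $j$, and $\G_j^+$ for the good ones among them.

\subsection{Regret of the Learners}

\begin{lemma}\label{lem:learner}
Every $\mathcal A_j$ has regret $\tO(m^\beta)$. In $\SPk$, also $\tD_t^kU_t^k=\tO(m^\beta)$ for all $t\in\G$ and all $k$.
\end{lemma}

\begin{proof}
In $\SPl$ the losses are $\tO(1)$ by \eqref{eq:lip}, so the regret is $\tO(\sqrt m)$.

Consider $\SPk$. Both $c_t$ and $\tD_t^k$ lie between $\varepsilon_t$ and $\tO(1)$ by \eqref{eq:radius}, so their ratio in either order is $\tO(m^\alpha)$. The denominator in \eqref{eq:ucb} is at least $\tD_t^k$. Hence, in both algorithms,
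\begin{equation}\label{eq:ucbup}
\tD_t^kU_t^k\le\sup_{\xi\in I_t^k}\E_{\lambda\sim q_t}d(\xi,\lambda^k).
\end{equation}
In case (b) of Definition~\ref{def:learner}, this is $\tO(1)$. The gains $c_tU_t^k$ are then $\tO(m^\alpha)$, and the regret is $\tO(m^\beta)$.

In case (a) the regret is $O(\sqrt m)$. A sequence that pays $b$ to the least weighted arm in the first step, and nothing else, causes regret at least $b/2$. So the range $b$, and with it every gain $c_tU_t^k$, is $O(\sqrt m)$. Thus $\tD_t^kU_t^k=\tO(m^\beta)$.
\end{proof}

\subsection{UCBs}

We bound the optimistic gains from below in each good round, and from above in total.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $t$ be a good round.
\begin{enumerate}[label=(\roman*),nosep]
\item If $j_t=*$, then $\sum_kx^k(\Delta^k+\delta)U_t^k\ge1$, and $\Delta^k\le\tD_t^k+r_t^k$ for all $k$.
\item If $j_t\ne*$, then $c_tU_t^*\ge\delta^2/(8\sigma^2)$.
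\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\mu^*\le\overline\mu_t^*\le\mu^*+\delta$. At $\xi=\mu^k\in I_t^k$, the denominator in \eqref{eq:ucb} is therefore at most $\Delta^k+\delta$. Since $q_t$ is supported on $\neg*$ and $x$ is feasible,
\[
\sum_kx^k(\Delta^k+\delta)U_t^k\ge\E_{\lambda\sim q_t}\sum_kx^kd(\mu^k,\lambda^k)\ge1 .
\]
Also $\tD_t^k\ge\overline\mu_t^*-\overline\mu_t^k\ge\Delta^k-r_t^k$ by \eqref{eq:radius}.

(ii) With $j=j_t$, we have $\hat\mu_t^*\le\hat\mu_t^j\le\overline\mu_t^j\le\mu^j+\delta\le\mu^*-\delta$. The interval $I_t^*$ contains $\hat\mu_t^*$ and $\mu^*$, so it contains $\mu^*-\delta$. At both $\xi=\mu^*-\delta$ and $\xi=\mu^*$, the denominator in \eqref{eq:ucb} equals $\varepsilon_t\le c_t$. By \eqref{eq:subg}, $d(\mu^*-\delta,y)+d(\mu^*,y)\ge\delta^2/(4\sigma^2)$ for every $y\in J$. One of the two numerators is thus at least $\delta^2/(8\sigma^2)$.
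\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
For all arms $i$ and $j$,
\[
\sum_{t\in\G_j^+}c_tU_t^i\le\mathbf 1\{j=*\}\ln T+\tO(m^\beta).
\]
\end{lemma}

\begin{proof}
We may assume that $\G_j$ is not empty.

\emph{The $k$-player.} We claim that
\begin{equation}\label{eq:kplayer}
\sum_{t\in\G_j^+}c_tU_t^i\le\sum_{t\in\G_j}\ \sum_{k\text{ settled}}w_t^k\tD_t^kU_t^k+\tO(m^\beta).
\end{equation}
In $\SPl$, every good round has $c_tU_t^i\le\tD_t^{k_t}U_t^{k_t}$ with $k_t$ settled, and all remaining terms on the right are non-negative. In $\SPk$, we have $c_t\tilde w_t^k=w_t^k\tD_t^k$, so the learner gains $\sum_kw_t^k\tD_t^kU_t^k$ in round $t$. Extend the left side to all of $\G_j$ and apply the regret bound of Lemma~\ref{lem:learner}. The unsettled arms contribute $\tO(m^\beta)$, by the same lemma and \eqref{eq:sums}.

\emph{The $\lambda$-player.} The function $d$ is Lipschitz on $[\mu^k-\delta,\mu^k+\delta]\times J$. For settled $k$, \eqref{eq:ucbup} and \eqref{eq:radius} therefore give $\tD_t^kU_t^k\le\E_{\lambda\sim q_t}d(\hat\mu_t^k,\lambda^k)+O(r_t^k)$. Let $W^k=\sum_{t\in\G_j}w_t^k$. For every $\lambda\in\neg j$,
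\begin{align}
\sum_{t\in\G_j^+}c_tU_t^i
&\le\sum_{t\in\G_j}\E_{q_t}[\ell_t]+\tO(m^\beta)\notag\\
&\le\sum_{t\in\G_j}\ell_t(\lambda)+\tO(m^\beta)
\le\sum_kW^kd(\mu^k,\lambda^k)+\tO(m^\beta).\label{eq:chain}
\end{align}
The first step uses \eqref{eq:kplayer} and \eqref{eq:sums}. The second uses the best response in $\SPk$ and Lemma~\ref{lem:learner} in $\SPl$. The third uses \eqref{eq:lip} and \eqref{eq:sums}.

\emph{Choice of $\lambda$.} If $j\ne*$, take $\lambda=\mu\in\neg j$, and the last sum in \eqref{eq:chain} vanishes. If $j=*$, let $\tau$ be the last round of $\G_*$. That round explores, so some $\lambda\in\neg*$ satisfies
\[
\sum_kN_\tau^kd(\hat\mu_\tau^k,\lambda^k)\le f(\tau)\le\ln T+O(\ln m).
\]
Put $Z^k=\min\{W^k,N_\tau^k\}$. Then $W^k\le Z^k+K$ by Lemma~\ref{lem:track}, and $Z^k\le\sqrt{mN_\tau^k}$. Since $d$ is bounded on $J^2$, \eqref{eq:lip} yields
\[
\sum_kW^kd(\mu^k,\lambda^k)\le\sum_kZ^kd(\hat\mu_\tau^k,\lambda^k)+\tO(\sqrt m)\le\ln T+\tO(\sqrt m).\qedhere
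\]
\end{proof}

\subsection{Regret Bound: Summary}\label{app:summary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:lower} and~\ref{lem:upper}. For $j\ne*$, take $i=*$. For $j=*$, sum over $i$ with weights $x^i(\Delta^i+\delta)$. We obtain
\begin{equation}\label{eq:key}
|\G_j^+|=\tO(m^\beta)\quad(j\ne*),
\qquad
\sum_{t\in\G_*^+}c_t\le v\ln T+\tO(m^\beta).
\end{equation}

\emph{Regret of exploration.} There are at most $2|\G_j|+1$ exploration rounds with leader $j$. By \eqref{eq:bad} and \eqref{eq:key}, the exploration rounds with a wrong leader and the game rounds that are not good together number $O(H)+\tO(m^\beta)$. The rounds with leader $*$ and even $n_t$ cost nothing. By Lemma~\ref{lem:track}, replacing $\Delta^{k_t}$ by $\sum_kw_t^k\Delta^k$ in all game rounds changes the total by $O(1)$. For $t\in\G_*^+$, Lemma~\ref{lem:lower}(i) gives $\sum_kw_t^k\Delta^k\le c_t+\sum_kw_t^kr_t^k$. By \eqref{eq:sums} and \eqref{eq:key}, the regret of all exploration rounds is therefore at most
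\begin{equation}\label{eq:explore}
v\ln T+O(H)+\tO(m^\beta).
\end{equation}

\emph{Size of $m$.} Since $1/c_t\le1/\varepsilon_t=O(m^\alpha)$, \eqref{eq:key} also bounds $|\G_*^+|$. Adding up the counts,
\[
m=O(H+m^\alpha\ln T)+\tO(m^{\alpha+\beta}).
\]
As $\alpha+\beta<1$, the last term is at most $m/2+O(1)$. It follows that $m=O\big(H+(\ln T)^{1/(1-\alpha)}\big)$. For any $\gamma$ with $\beta/(1-\alpha)<\gamma<1$, we get
\[
\tO(m^\beta)=O\big(m^{\gamma(1-\alpha)}\big)=O\big(H+(\ln T)^\gamma\big).
\]

\emph{Taking expectations.} Since $\E H<\infty$, the expectation of \eqref{eq:explore} is at most $v\ln T+O((\ln T)^\gamma)$. The first $K$ rounds add $O(1)$, and exploitation adds $O(\ln\ln T)$ by Lemma~\ref{lem:conc}(ii).
\end{proof}

\paragraph{The range of $\alpha$.} Outside Lemma~\ref{lem:learner}, we used only $\frac12\le\beta<1-\alpha$. That lemma holds with $\beta=\frac12$ for $\SPl$. It does so for $\SPk$ too under the working hypotheses of the proof of DSK, namely regret $O(\sqrt n)$ along the run and bounded divergences. In these cases the theorem holds for every $\alpha<1/2$, that is, for every $a>2$.

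\paragraph{Clipping.} For an arbitrary reward family, the condition on the numerator in Definition~\ref{def:learner}(b) can be enforced by clipping, as \citet{DMSV20} do for linear bandits. Replace $d$ in \eqref{eq:ucb} by $\min\{d,\max_{J^2}d\}$. The proof is unchanged, because clipping only decreases $U_t^k$, and Lemma~\ref{lem:lower} evaluates $d$ only on $J^2$.

\end{document}
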